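\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{\bf On the query complexity of evolutionary dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prompted by Avramopoulos's theorem that Hedge converges to a globally evolutionarily stable strategy (GESS), we ask how fast any algorithm can solve a game that has one. We consider $n\times n$ symmetric bimatrix games with payoffs in $[-1,1]$, and algorithms that, like Hedge, see the payoff matrix $C$ only through payoff vectors $CX$. Once $n$ exceeds a fixed polynomial in $1/\epsilon$, finding an $\epsilon$-approximate symmetric equilibrium of a game with a GESS takes $\Omega(1/\epsilon)$ queries deterministically and $\Omega(\epsilon^{-3/4})$ queries with randomization. These games are therefore strictly harder than zero-sum games, whose exponent is $2/3$. The deterministic bound is tight up to factors polylogarithmic in $n$ and $1/\epsilon$: we match it, with unrestricted computation between queries, assuming only global neutral stability (the Minty condition). Hedge itself has no uniform rate. From the uniform strategy and with any learning rates in $(0,1]$, its iterates and all their averages can stay far from equilibrium for arbitrarily long in games of a fixed size that have a GESS.
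\end{abstract}

\section{Introduction}

\epigraph{\itshape ``Natura non facit saltum.''}{--- an old maxim, quoted by Darwin}

\subsection{Our question: Is evolutionary dominance as good as convexity?}

A strategy $X^*$ of a symmetric game with payoff matrix $C$ is a \emph{globally evolutionarily stable strategy} (GESS) if $X^*\cdot CX>X\cdot CX$ for every other strategy $X$. \citet{Avr} reads this as saying that $X^*$ is \emph{incrementally deployable} against every incumbent. He proves that Hedge, with vanishing and non-summable learning rates, converges to such a strategy. He presents this as an extension of the analysis of zero-sum games by \citet{FS}, and concludes that evolutionary dominance is a tractable generalization of convexity. His theorem is asymptotic. We ask what the best quantitative version of it can be.

The natural resource to count is the number of payoff vectors $CX$ that an algorithm observes, and the benchmark is now known. For zero-sum games, $\tilde O(\epsilon^{-2/3})$ matrix-vector products suffice for an $\epsilon$-approximate equilibrium \citep{KOS2}. The exponent is optimal for deterministic algorithms \citep{KS} and for randomized ones \citep{WF}. (Tildes hide factors polylogarithmic in $n$ and $1/\epsilon$.) Under evolutionary dominance alone, extragradient methods give exponent $2$ \citep{DL}, and cutting planes give bounds polynomial in $n$ and $\log(1/\epsilon)$ \citep{AFSZ}. To our knowledge, no exponent between $2/3$ and $2$ had been excluded for large games.

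\subsection{Our contributions and techniques}

Our main result is that the deterministic exponent is $1$. Throughout, payoffs lie in $[-1,1]$ and a query returns $CX$.

\subsubsection{On the rate of Hedge}

We first show that the convergence theorem has no uniform rate (Theorem \ref{thm:hedge}). For every horizon there is a game with a GESS, of a size independent of the horizon, in which Hedge stays a constant away from equilibrium throughout. This holds from the uniform strategy, for all learning rates in $(0,1]$, and for every weighted average of the iterates. Averaging, which rescues Hedge in zero-sum games, does not help.

\subsubsection{On lower bounds for every algorithm}

We then show that, in games of size polynomial in $1/\epsilon$ that have a GESS, every deterministic algorithm needs $\Omega(1/\epsilon)$ queries (Theorem \ref{thm:lower}). The hard game hides $k$ linear features of a strategy, and each query uncovers one. At the GESS they all equal $c\approx k^{-1/2}$. Zero-sum payoffs can force neighboring features to be close. An algorithm can then let the features slide from $c$ down to $0$, with an error of only $c/k\approx k^{-3/2}$, which corresponds to the exponent $2/3$.

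We obstruct the slide by making every $\sqrt k$-th feature a \emph{gate}. A gate is a small coordination problem between a hidden strategy and many look-alikes. A half-open gate costs $c^2\approx 1/k$, and so does a descent steep enough to fit between two gates. Gates destroy monotonicity but preserve evolutionary dominance. A variant gives $\Omega(\epsilon^{-3/4})$ for randomized algorithms (Theorem \ref{thm:random}).

\subsubsection{On an algorithm that meets the deterministic bound}

Finally, we show that $\tilde O(1/\epsilon)$ queries suffice, even if the dominance inequality is weak (Theorem \ref{thm:upper}). We bound queries only, and not running time. The key is a convexity lemma: near a strategy that the dominant one barely beats, monotonicity can fail only to \emph{fourth} order in the Hellinger distance. Averaging therefore works on a Hellinger ball of radius $\epsilon^{1/4}$, and we show that searching $\tilde O(\epsilon^{-1/2})$ such balls is enough.

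\subsection{Overview of the rest of this paper}

Section \ref{sec:prelim} fixes the model. Section \ref{sec:hedge} treats Hedge, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:upper} the algorithm. Section \ref{sec:related} discusses further literature and the origins of our techniques, and Section \ref{sec:end} concludes. The randomized bound is proved in Appendix \ref{app:random}.

\section{Game theory preliminaries}\label{sec:prelim}

\subsection{Symmetric games and evolutionary dominance}

A \emph{game} is a matrix $C\in[-1,1]^{n\times n}$, standing for the symmetric bimatrix game $(C,C^T)$. We write $\XX$ for the simplex of mixed strategies, $E_i$ for the pure strategy $i$, $\one$ for the all-ones vector, and $\one_S$ for the indicator vector of a set $S$. The strategy $X$ is an \emph{$\epsilon$-approximate equilibrium} if
\[
\gap_C(X)=\max_i\,(CX)_i-X\cdot CX\le\epsilon .
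\]
The strategy $X^*$ is \emph{globally neutrally stable} (a GNSS) if $(X^*-X)\cdot CX\ge0$ for all $X\in\XX$. Existence of a GNSS is also called the Minty condition. A GNSS is a GESS if the inequality is strict for $X\ne X^*$. Every equilibrium of a symmetric zero-sum game ($C^T=-C$) is a GNSS. We use the same terms for matrices with larger entries, which we rescale at the end of each proof.

\subsection{Payoff queries}

An algorithm knows $n$, adaptively submits vectors $q$, receives $Cq$ exactly, and outputs a strategy. Our lower bounds allow every $q\in\mathbb R^n$, while our algorithm submits only mixed strategies. Both players of a symmetric game have payoff vectors of this form. Products $C^Tq$ are not provided, although in a symmetric zero-sum game they come for free.

\subsection{Relative entropy and Hellinger distance}

Juxtaposition, powers and maxima of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Let
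\[
RE(X,Y)=\sum_iX(i)\ln\frac{X(i)}{Y(i)},\qquad H(X,Y)=\|\sqrt X-\sqrt Y\|.
\]
It is standard that $RE$ and $H^2$ are jointly convex, that $H^2\le RE$, and that $\|X-Y\|_1\le2H(X,Y)$. We also use two classical results.

\begin{proposition}[\citealp{Csi}]\label{prop:pyth}
Let $P\in\XX$ be positive, and let $V$ minimize $RE(\cdot,P)$ over a nonempty closed convex set $\mathbb K\subseteq\XX$. Then $RE(X,P)\ge RE(X,V)+RE(V,P)$ for all $X\in\mathbb K$.
\end{proposition}

\begin{proposition}[\citealp{HS}]\label{prop:vi}
If $\mathbb B\subset\mathbb R^n$ is nonempty, compact and convex, and $F:\mathbb B\to\mathbb R^n$ is continuous, then some $Y\in\mathbb B$ satisfies $(X-Y)\cdot F(Y)\le0$ for all $X\in\mathbb B$.
\end{proposition}

\section{Limitations of Hedge}\label{sec:hedge}

Hedge with learning rates $\alpha_t$ takes $X^{t+1}(i)$ proportional to $X^t(i)\exp\{\alpha_t(CX^t)_i\}$.

\begin{theorem}\label{thm:hedge}
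There is a constant $\gamma>0$ such that, for every $T\ge1$, some game $C$ with $10^4$ strategies and a pure GESS has the following property. If $X^0$ is uniform and all $\alpha_t\in(0,1]$, then $\gap_C(X)\ge\gamma$ for every $X$ in the convex hull of $X^0,\dots,X^T$.
\end{theorem}

\begin{proof}
Define a matrix $A$ on $\{*\}\cup\mathbb Z_5$. Its diagonal, its row $*$ and its column $*$ are zero, and
\[
A_{j+1,j}=1,\qquad A_{j-1,j}=-1,\qquad A_{j\pm2,j}=-3\qquad(j\in\mathbb Z_5).
\]
For a mixed strategy $x$ let $Q(x)=-x\cdot Ax=6\sum_{i\in\mathbb Z_5}x_{i-1}x_{i+1}$. Then $\gap_A(x)=\max_i(Ax)_i+Q(x)$, and both terms are nonnegative. Suppose both vanish. Then $x$ is supported on some $\{*,i,i+1\}$. The inequality $(Ax)_{i+1}\le0$ gives $x_i=0$, and then $(Ax)_{i+2}\le0$ gives $x_{i+1}=0$. By compactness, $\gap_A\ge\gamma_0>0$ on $\{x_*\le1/4\}$.

Let $\xi=\min\{1/T,\gamma_0/2\}$ and $A'=A+\xi E_*\one^T$. Then $\gap_{A'}\ge\gamma_0/2$ on the same set, and
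\[
(E_*-x)\cdot A'x=\xi(1-x_*)+Q(x).
\]
Obtain $C$ from $A'/3$ by replacing the strategy $0\in\mathbb Z_5$ with $10^4-5$ copies. By the last display, $E_*$ is a GESS of $C$. On adding up the copies, Hedge on $C$ becomes Hedge on $A'$ with smaller rates, which we again call $\alpha_t$. It suffices to prove that $x^t_*\le1/4$ for $t\le T$.

Jensen's inequality bounds the normalizing factor of Hedge below by $\exp\{-\alpha_tQ(x^t)\}$, so
\begin{equation}\label{eq:hedge}
x_i^{t+1}\le x_i^t\exp\{\alpha_t((A'x^t)_i+Q(x^t))\}.
\end{equation}
Let $p_t=\sum_{i\in\mathbb Z_5}x^t_{i-1}(x^t_{i+1})^{1/2}$, so that $Q(x^t)\le6p_t$. For $j=i-2,\dots,i+2$, the values of $A_{i-1,j}+\frac12A_{i+1,j}$ are $-\frac12,-\frac32,-\frac12,-3,-\frac72$. Hence \eqref{eq:hedge} gives
\[
p_{t+1}\le p_t\exp\{\alpha_t(9p_t-\tfrac12(1-x^t_*))\},\qquad
x^{t+1}_*\le x^t_*\exp\{\alpha_t(\xi+6p_t)\}.
\]
Put $\tau_t=\sum_{s<t}\alpha_s$. We claim that $p_t\le e^{-\tau_t/4}/72$ and $x^t_*\le1/4$ for $t\le T$. At the start, $p_0\le10^{-2}+4\cdot10^{-4}<1/72$. Suppose the claim holds up to $t<T$. The first inequality gives $p_{t+1}\le p_te^{-\alpha_t/4}$. Since $\sum_s\alpha_se^{-\tau_s/4}\le4e^{1/4}<6$, the second gives $x_*^{t+1}\le10^{-4}e^{1+1/2}<1/4$. This proves the claim, and the theorem follows with $\gamma=\gamma_0/6$.
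\end{proof}

\section{Games with a GESS are harder than zero-sum games}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $n_0$ such that the following holds for all $T\ge1$ and $n\ge n_0T^8$. For every deterministic algorithm making at most $T$ queries, there is an $n\times n$ game with a GESS on which its output has gap at least $2^{-17}/T$.
\end{theorem}

The proof takes three lemmas. The first builds the hidden features, the second finds the GESS, and the third shows that the last feature cannot be ignored.

\subsection{A chain of hidden features}

Let
\[
m=\lceil\sqrt{T+1}\,\rceil,\qquad k=m^2,\qquad c=\frac1{12m},\qquad \zeta=\frac{c^2}{16k^2},\qquad J=\{m,2m,\dots,k\},
\]
so that $T<k\le4T$. Partition the pure strategies into
\begin{itemize}
\item a set $W$ of size $6k$;
\item \emph{gates} $G_j$, $j\in J$, each of size $4k/\zeta^2$;
\item sets $U_1,\dots,U_k$, each of size greater than $k$, and single strategies $v_j$, $j\in J$.
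\end{itemize}
Let $U$ contain all the strategies in the last item. The partition needs $O(k^{7.5})$ strategies, and any surplus goes into $U_1$. Put $f_0=c(\one-\one_U)$. A sequence of pairs of vectors $(f_j,\psi_j)$, $j=1,2,\dots$, is \emph{admissible} if:
\begin{itemize}
\item[(a)] $\psi_j$ is supported on $U_j$, and $\psi_j(u_j)=\|\psi_j\|_\infty=1$ for some $u_j\in U_j$.
\item[(b)] For $j\in J$, $f_j$ is supported on $G_j$, equals $1$ at some $h_j\in G_j$, and is at most $\zeta$ in absolute value elsewhere.
\item[(c)] For $j\notin J$, $f_j$ is supported on $W$, is orthogonal to $\one_W,f_1,\dots,f_{j-1}$, and satisfies $\|f_j\|_\infty\le1$ and $\|f_j\|^2=3k$. Moreover, the sums $s_j=\sum_{1\le i\le j,\,i\notin J}f_i$ satisfy $\|s_j\|_\infty\le2m+1$.
\end{itemize}

\begin{lemma}\label{lem:extend}
Let $j\le k$ and $q_1,\dots,q_j\in\mathbb R^n$. Every admissible sequence of length $j-1$ extends to one of length $j$ in which $f_j$ and $\psi_j$ are orthogonal to $q_1,\dots,q_j$.
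\end{lemma}

\begin{proof}
Since $|U_j|>k$, some nonzero vector supported on $U_j$ is orthogonal to all the $q_i$. A multiple of it satisfies (a).

Let $j\in J$, and let $\Pi$ be the orthogonal projection onto the span of the restrictions of the $q_i$ to $G_j$. Its trace is at most $k$, so $\|\Pi E_h\|^2=\Pi_{hh}\le\zeta^2/4$ for some $h\in G_j$. Take $h_j=h$ and $f_j=(E_h-\Pi E_h)/(1-\Pi_{hh})$.

Let $j\notin J$. Since $\|s_{j-1}\|^2\le3k^2$, at least $5k$ coordinates $i\in W$ have $|s_{j-1}(i)|\le2m$. Consider the vectors supported on these coordinates, with entries in $[-1,1]$, that are orthogonal to $\one_W,f_1,\dots,f_{j-1},q_1,\dots,q_j$. They form a section of a cube by at most $2k$ homogeneous equations. A vertex of this polytope has at least $3k$ entries equal to $\pm1$. Scaling it down to squared norm $3k$ gives (c).
\end{proof}

\subsection{The hard game}

Fix an admissible sequence of length $k$. Write $d_j=f_{j-1}-f_j$ and $x\wedge y=xy^T-yx^T$. Let $B$ be the orthogonal projection onto the space of vectors that are supported on $W$ and orthogonal to $\one_W,f_1,\dots,f_k$. Define
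\begin{equation}\label{eq:game}
\begin{split}
A={}&\sum_{j=1}^k\psi_j\wedge d_j+\sum_{j\in J}E_{v_j}\wedge(f_0-\one_{G_j})-\sum_{j\in J}(\one_{G_j}-f_j)f_j^T\\
&-c^2\one_U\one^T-\frac1{4k}\sum_{j=1}^kd_jd_j^T-B .
\end{split}
\end{equation}
The first two sums form a zero-sum game. In the third, the hidden strategy $h_j$ harms the other members of its gate.

The entries of $A$ are at most $3$ in absolute value. Indeed, an entry with an index in $U$ receives at most one of the $\wedge$ terms, of size at most $2$, and possibly $-c^2$. Any other entry receives at most $1$ from the sum of the $d_jd_j^T/(4k)$, and at most $2$ from the third sum or from $B$.

For $X\in\XX$ write
\[
u=\one_U\cdot X,\qquad b_j=f_j\cdot X\quad(0\le j\le k),\qquad a_j=\one_{G_j}\cdot X,\quad e_j=a_j-b_j\ge0\quad(j\in J).
\]

\begin{lemma}\label{lem:gess}
The vector
\[
X^*=\frac{11}{12}\cdot\frac{\one_W}{6k}+\frac{c}{3k}\,s_k+c\sum_{j\in J}E_{h_j}
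\]
is a GESS of $A$. For all $X\in\XX$ we have $X^*\cdot AX=0$ and
\begin{equation}\label{eq:Q}
-X\cdot AX\ge\sum_{j\in J}e_j\max\{b_j,0\}+c^2u+\frac1{8k}\sum_{j=1}^k(b_{j-1}-b_j)^2+\|BX\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The entries of $X^*$ sum to $11/12+mc=1$. They are nonnegative because $2c(2m+1)\le1/2$. We have $f_j\cdot X^*=c$ for $0\le j\le k$, $\one_{G_j}\cdot X^*=c$ for $j\in J$, and $BX^*=0$. Also $X^*$ vanishes on $U$. So $X^*$ annihilates every term of \eqref{eq:game} from the left.

The $\wedge$ terms are skew-symmetric. Hence, with $\Lambda=\sum_j(b_{j-1}-b_j)^2$,
\[
-X\cdot AX=\sum_{j\in J}e_jb_j+c^2u+\frac{\Lambda}{4k}+\|BX\|^2 .
\]
This implies \eqref{eq:Q} unless $b_j<0$ for some $j\in J$. In that case the Cauchy--Schwarz inequality gives $\Lambda\ge b_0^2/k=c^2(1-u)^2/k$. Since $b_j\ge-\zeta a_j$ and $e_j\le2a_j$, the negative products $e_jb_j$ add up to at least $-2\zeta(1-u)^2\ge-\Lambda/(8k)$. So \eqref{eq:Q} always holds.

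It remains to show that the right side of \eqref{eq:Q} vanishes only at $X^*$. If it vanishes, then $u=0$, every $b_j$ equals $c$, and every $e_j$ is $0$. By (b), $X$ agrees with $X^*$ on the gates. Then $X-X^*$ is supported on $W$ and is orthogonal to $\one_W,f_1,\dots,f_k$. Thus $X-X^*=B(X-X^*)=0$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $X\in\XX$ and $f_k\cdot X=0$, then $\gap_A(X)\ge c^2/64$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma \ref{lem:gess}, both $\max_i(AX)_i$ and $-X\cdot AX$ are nonnegative, so both are less than $c^2/64$. By \eqref{eq:Q}, $u<1/2$ and so $b_0\ge c/2$. From \eqref{eq:game},
\[
(AX)_{u_j}=b_{j-1}-b_j-c^2,\qquad (AX)_{v_j}=b_0-a_j-c^2 .
\]
Thus $b_{j-1}-b_j\le\frac32c^2$ for all $j$, and $a_j\ge b_0-\frac32c^2$ for $j\in J$. Since $b_k=0$, there is a least $j\in J$ with $b_j\le b_0/2$. Then $b_{j-m}>b_0/2$, and
\[
b_j\ge\frac{b_0}2-\frac32mc^2\ge\frac c8,\qquad e_j\ge\frac{b_0}2-\frac32c^2\ge\frac c8 .
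\]
Now \eqref{eq:Q} gives $-X\cdot AX\ge c^2/64$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We build the game $C=A/3$ while the algorithm runs. When the query $q_t$ arrives, use Lemma \ref{lem:extend} to choose $f_t$ and $\psi_t$ orthogonal to $q_1,\dots,q_t$. All later pairs will also be orthogonal to $q_t$. Consequently $\psi_j\cdot q_t=f_j\cdot q_t=d_j\cdot q_t=0$ for $j>t$. Moreover, $Bq_t$ is the restriction of $q_t$ to $W$ minus its components along $\one_W$ and the $f_j$ with $1\le j<t$, $j\notin J$. So $Cq_t$ is determined by the pairs chosen so far, and we return it.

When the algorithm outputs $X$, treat $X$ as one more query, and complete the sequence using zero queries. Since $T<k$, we obtain $f_k\cdot X=0$. The resulting game is consistent with every answer and has a GESS. By Lemma \ref{lem:gap},
\[
\gap_C(X)\ge\frac{c^2}{192}=\frac1{27648\,k}\ge\frac{2^{-17}}T.\qedhere
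\]
\end{proof}

\subsection{The separation survives randomization}

\begin{theorem}\label{thm:random}
Let $T$ be sufficiently large and $n\ge T^{24}$. For every randomized algorithm making at most $T$ queries, there is an $n\times n$ game with a GESS on which, with probability at least $9/10$, its output has gap at least $T^{-4/3}/2000$.
\end{theorem}

The proof is in Appendix \ref{app:random}.

\section{The deterministic bound is nearly tight}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1$ and $L=\max\{1,\ln n\}$. There is a deterministic algorithm that finds an $\epsilon$-approximate equilibrium of every $n\times n$ game with a GNSS using
\[
O\big(\epsilon^{-1}L^{8/3}\log^4(2L/\epsilon)\big)
\]
queries.
\end{theorem}

Fix a GNSS $X^*$, which the algorithm does not know. Consider the quadratic form
\[
Q(v)=(\one\cdot v)(X^*\cdot Cv)-v\cdot Cv .
\]
It equals $(X^*-v)\cdot Cv$ on $\XX$. By homogeneity, $0\le Q(v)\le2\|v\|_1^2$ for all $v\ge0$.

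\subsection{The convexity lemma of evolutionary dominance}

A game is monotone if $(X-Y)\cdot C(X-Y)\le0$ for all $X,Y\in\XX$. The next lemma shows how much of this property a GNSS retains.

\begin{lemma}\label{lem:convex}
For all $X,Y\in\XX$,
\[
(X-Y)\cdot C(X-Y)\le12\,Q(X)+12\,Q(Y)+6\,H(X,Y)^4 .
\]
\end{lemma}

\begin{proof}
Let $h=\sqrt Y-\sqrt X$ and $s=(\sqrt X+\sqrt Y)/2$. The polynomial $t\mapsto Q((\sqrt X+th)^2)$ has degree at most four and is nonnegative on the whole real line. It therefore equals $|p(t)|^2$ for a complex polynomial $p(t)=p_0+p_1t+p_2t^2$, and $|p_2|^2=Q(h^2)\le2\|h\|^4$. From $p(\frac12)=\frac12(p(0)+p(1))-\frac14p_2$ we obtain
\begin{equation}\label{eq:mid}
4\sqrt{Q(s^2)}\le2\sqrt{Q(X)}+2\sqrt{Q(Y)}+\sqrt2\,\|h\|^2 .
\end{equation}
Let $D=X-Y$. Since $|D|\le X+Y\le4s^2$ coordinatewise,
\[
0\le Q(4s^2+D)+Q(4s^2-D)=32\,Q(s^2)+2\,Q(D).
\]
Hence $D\cdot CD=-Q(D)\le16\,Q(s^2)$. Square \eqref{eq:mid} and apply the Cauchy--Schwarz inequality.
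\end{proof}

Call a probability distribution $\pi$ on a finite set $S\subset\XX$ an \emph{$\eta$-certificate} if
\[
\sum_{Y\in S}\pi_Y\,(X-Y)\cdot CY\le\eta\qquad\text{for all }X\in\XX .
\]

\begin{corollary}\label{cor:avg}
If $\pi$ is an $\eta$-certificate on a set of Hellinger diameter at most $\Delta$, then its mean $\bar Y$ satisfies $\gap_C(\bar Y)\le13\eta+3\Delta^4$.
\end{corollary}

\begin{proof}
Taking $X=X^*$ gives $\sum_Y\pi_YQ(Y)\le\eta$. Taking $X$ to be a best response to $\bar Y$ gives
\[
\gap_C(\bar Y)\le\eta+\sum_Y\pi_Y\,Y\cdot CY-\bar Y\cdot C\bar Y
=\eta+\frac12\sum_{Y,Y'}\pi_Y\pi_{Y'}\,(Y-Y')\cdot C(Y-Y').
\]
Now apply Lemma \ref{lem:convex}.
\end{proof}

\subsection{The algorithm}

Set
\[
\eta=\frac\epsilon{26},\qquad\rho=\frac{\sqrt\epsilon}{40},\qquad\theta=\frac\rho{2L},\qquad\sigma=\theta\eta,\qquad\delta=\Big(\frac\sigma{24}\Big)^{2/3}.
\]
Then $\delta=\Theta(\epsilon L^{-2/3})$ and $\delta\le\rho$. Let $X^0$ be the uniform strategy. The algorithm keeps a set $\mathbb K$ of candidates for $X^*$, a model $M\in[-1,1]^{n\times n}$ of the payoff matrix, and a weight vector $\nu$. Initially $\mathbb K=\XX$, $M=0$ and $\nu=0$. It repeats the following \emph{phase}.

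\begin{enumerate}
\item Let $P$ minimize $RE(\cdot,X^0)$ over $\mathbb K$. Set $\bar P=(1-\theta)P+\theta X^0$, $S=\emptyset$, and $\mathbb L=\{X\in\XX:RE(X,\bar P)\le\rho\}$.
\item While $\mathbb L\neq\emptyset$, perform a \emph{round}:
\begin{enumerate}
\item Let the \emph{center} $V$ minimize $RE(\cdot,\bar P)$ over $\mathbb L$. Replace $\nu$ by $\max\{\nu,V\}$, and query $CV$. Let $\mathbb B=\{X\in\XX:H(X,V)^2\le\delta\}$.
\item Using Proposition \ref{prop:vi}, choose $Y\in\mathbb B$ such that
\[
(X-Y)\cdot\big(CV+M(Y-V)\big)\le0\qquad\text{for all }X\in\mathbb B .
\]
Query $CY$.
\item If $(X-Y)\cdot CY<\sigma$ for all $X\in\mathbb B$, the round is a \emph{cutting round}. Add $Y$ to $S$. Intersect $\mathbb L$ with $\{X:(X-Y)\cdot CY\ge\sigma\}$, and $\mathbb K$ with $\{X:(X-Y)\cdot CY\ge0\}$.
\item Otherwise it is a \emph{learning round}. Let $d=\sqrt{VY}-V$. Obtain $r=(C-M)d$ by querying the strategy proportional to $\sqrt{VY}$. Replace each $M_{ij}$ by the point of $[-1,1]$ nearest to
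\[
M_{ij}+\frac{r(i)\,d(j)}{\omega\,\nu(j)},\qquad\text{where }\omega=\sum_l\frac{d(l)^2}{\nu(l)} .
\]
\end{enumerate}
\item If $S$ carries an $\eta$-certificate, output its mean and stop.
\end{enumerate}

The first center is $X^0$, so $\nu$ is positive from then on. The vector $\sqrt{VY}$ is nonzero because $\delta<2$, and the proof of Lemma \ref{lem:learn} shows that $\omega>0$. The set $\mathbb K$ always contains $X^*$.

\subsection{Counting the queries}

We will use the following consequence of Proposition \ref{prop:pyth} and $H^2\le RE$. Suppose $V_0,V_1,\dots$ minimize the relative entropy to a fixed positive strategy over a decreasing sequence of closed convex sets, with minimum values $\phi_0,\phi_1,\dots$. Then
\begin{equation}\label{eq:incr}
H(V_t,V_s)^2\le RE(V_t,V_s)\le\phi_t-\phi_s\qquad(s\le t).
\end{equation}
This applies to the points $P$ of successive phases, with values in $[0,L]$. It also applies to the centers within one phase, with values in $[0,\rho]$.

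\begin{lemma}\label{lem:cut}
There are at most $3L/\rho$ phases. Each has at most $2\rho/\delta$ distinct centers and at most $2\rho/\delta$ cutting rounds.
\end{lemma}

\begin{proof}
A learning round leaves the center unchanged. A cutting round removes all of $\mathbb B$ from $\mathbb L$. By \eqref{eq:incr}, it either empties $\mathbb L$ or raises the minimum of $RE(\cdot,\bar P)$ over $\mathbb L$ by more than $\delta$. So there are at most $1+\rho/\delta\le2\rho/\delta$ centers, with at most one cutting round each.

Suppose a phase ends without a certificate. By the minimax theorem, some $Z\in\XX$ has $(Z-Y)\cdot CY>\eta$ for all $Y\in S$. Let $P'$ be the point chosen in step 1 of the next phase. Then $(P'-Y)\cdot CY\ge0$ for all $Y\in S$. So $X=(1-\theta)P'+\theta Z$ satisfies $(X-Y)\cdot CY\ge\sigma$ for all $Y\in S$. As $\mathbb L$ is empty, joint convexity gives
\[
\rho<RE(X,\bar P)\le RE(P',P)+\theta\,RE(Z,X^0)\le RE(P',P)+\rho/2 .
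\]
By \eqref{eq:incr}, this happens at most $2L/\rho$ times.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\ell=\lceil\log_2(3L/\delta)\rceil$. At all times, $\|\nu\|_1\le14\,\ell^2L$.
\end{lemma}

\begin{proof}
We use the chaining argument of Rademacher and Menshov. Let $V_0,\dots,V_N$ satisfy \eqref{eq:incr}, with $N<2^\ell$. Each interval $[0,t]$ splits into at most $\ell$ dyadic intervals. So, coordinatewise,
\[
\max_t\big(\sqrt{V_t}-\sqrt{V_0}\big)^2\le\ell\sum_{[a,b]}\big(\sqrt{V_b}-\sqrt{V_a}\big)^2 ,
\]
where the sum runs over the dyadic subintervals of $[0,N]$ of lengths $1,2,\dots,2^{\ell-1}$. Sum over the coordinates, and apply \eqref{eq:incr} to the intervals of each length. This gives
\begin{equation}\label{eq:chain}
\Big\|\max_t\big(\sqrt{V_t}-\sqrt{V_0}\big)^2\Big\|_1\le\ell^2(\phi_N-\phi_0).
\end{equation}
Note also that $V_t\le2V_0+2(\sqrt{V_t}-\sqrt{V_0})^2$.

Apply this first to the points $P$, the first of which is $X^0$. Their coordinatewise maximum $\mu$ has $\|\mu\|_1\le2+2\ell^2L$, and every $\bar P$ is at most $\mu$. Next apply \eqref{eq:chain} to the distinct centers of each phase, the first of which is $\bar P$. Summing over the phases,
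\[
\|\nu\|_1\le2\|\mu\|_1+\frac{3L}\rho\cdot2\ell^2\rho\le14\,\ell^2L.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:learn}
There are at most $784\,\ell^4L^2/\delta$ learning rounds.
\end{lemma}

\begin{proof}
Let $R=C-M$, whose entries lie in $[-2,2]$, and let $\Psi=\sum_{i,j}\nu(i)\nu(j)R_{ij}^2$. This potential starts at $0$ and is never negative. Raising $\nu$ to $\nu'$ increases it by at most $4(\|\nu'\|_1^2-\|\nu\|_1^2)$. By Lemma \ref{lem:mass}, these increases total at most $784\,\ell^4L^2$. We show that each learning round lowers $\Psi$ by at least $\delta$.

In such a round some $X\in\mathbb B$ has $(X-Y)\cdot CY\ge\sigma$. By the choice of $Y$, it follows that $(X-Y)\cdot R(Y-V)\ge\sigma$. Write $\sqrt X=\sqrt V+g$ and $\sqrt Y=\sqrt V+h$, where $\|g\|,\|h\|\le\sqrt\delta$. Then $d=\sqrt Vh$, and
\[
Y-V=2d+h^2,\qquad X-Y=2\sqrt V(g-h)+(g^2-h^2).
\]
We have $\|Y-V\|_1\le2\sqrt\delta$, $\|\sqrt V(g-h)\|_1\le2\sqrt\delta$ and $\|g^2-h^2\|_1\le2\delta$. Therefore
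\begin{align*}
24\,\delta^{3/2}=\sigma&\le(g^2-h^2)\cdot R(Y-V)+2\big(\sqrt V(g-h)\big)\cdot Rh^2+4(g-h)\cdot(\sqrt V\,r)\\
&\le8\,\delta^{3/2}+8\,\delta^{3/2}+8\sqrt\delta\,\|\sqrt V\,r\| .
\end{align*}
Since $\nu\ge V$, we conclude that $\sum_i\nu(i)r(i)^2\ge\delta^2$. In particular $d\ne0$, and $0<\omega\le\|h\|^2\le\delta$. For each row $i$,
\[
\sum_j\nu(j)\Big(R_{ij}-\frac{r(i)d(j)}{\omega\,\nu(j)}\Big)^2=\sum_j\nu(j)R_{ij}^2-\frac{r(i)^2}\omega .
\]
Clipping to $[-1,1]$ cannot increase the error in any entry. So $\Psi$ drops by at least $\delta^2/\omega\ge\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemmas \ref{lem:cut} and \ref{lem:learn}, the algorithm stops after $O(\ell^4L^2/\delta)$ rounds, each with at most three queries. This is the stated bound. In the last phase, every $Y\in S$ has $H(Y,\bar P)\le\sqrt\delta+\sqrt\rho\le2\sqrt\rho$. By Corollary \ref{cor:avg}, the output has gap at most $13\eta+3(4\sqrt\rho)^4=0.98\,\epsilon$.
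\end{proof}

\section{Other related work}\label{sec:related}

\subsection{On payoff queries in zero-sum games}

\citet{Hadiji} gave early lower bounds for exact payoff-vector queries. The closest predecessor of Theorem \ref{thm:lower} is the bound of \citet{KS}. Like them, we hide a chain of vectors orthogonal to past queries, a method that goes back to \citet{NY}. Our addition is the gates. The proof of Theorem \ref{thm:random} masks a planted structure with Gaussian noise, as \citet{SER} do for eigenvector problems.

The idea that a query either makes progress or improves a model of the matrix in a weighted Frobenius norm is due to \citet{KOS1}. \citet{KOS2} amortize this learning over changing weights in zero-sum games. Our learning rounds follow their idea, and our cutting rounds resemble the level method of \citet{LNN}.

\subsection{On the Minty condition}

\citet{AFSZ} localize a Minty solution by cutting planes while testing only for approximate equilibrium, and we do the same. Our certificates are what they call solutions of expected variational inequalities. They show that, under the Minty condition, the mean of such a solution need not be an equilibrium. Corollary \ref{cor:avg} restores that conclusion locally for bimatrix games.

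\subsection{On slow learning dynamics}

Asymptotic convergence under global stability is also proved, for a broad family of dynamics, by \citet{MZ}. Slow convergence is known for last iterates in zero-sum games \citep{Cai} and in potential games \citep{APPS}. Failure of time averages is known near heteroclinic cycles \citep{Gau} and for Hedge in general games \citep{DFPPV}. Theorem \ref{thm:hedge} uses the heteroclinic mechanism and makes it compatible with a GESS.

\section{Concluding remarks}\label{sec:end}

Evolutionary dominance does make a bimatrix game solvable with a number of payoff queries polylogarithmic in its size. Hedge does not achieve this, and no algorithm attains the zero-sum dependence on the accuracy. For deterministic algorithms the exponent is $1$, against $2/3$ for zero-sum games.

Three questions remain. We place the randomized exponent only between $3/4$ and $1$. Our lower bounds use the absence of the products $C^Tq$, and we do not know the exponent when they are available. Finally, step 2(b) of our algorithm solves a known but possibly non-monotone variational inequality, and we have not shown that the query bound can be attained in polynomial time.

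\appendix

\section{The randomized lower bound}\label{app:random}

\subsection{A game in which every feature is a gate}

Let $r$ be the least integer with $r^3>T$, and set
\[
k=r^3,\qquad c=\frac1k,\qquad\xi=\frac c{12r},\qquad\kappa=\frac1{16k^3},\qquad N=k^{22}.
\]
For large $T$ we have $\kappa\le c^2\le\xi\le c$. The pure strategies consist of sets $G_1,\dots,G_k,U_1,\dots,U_k$, each of size $N$, and single strategies $v_1,\dots,v_k$. Let $U$ be the complement of $\bigcup_jG_j$. Given $h_j\in G_j$ and $u_j\in U_j$, put $f_0=c(\one-\one_U)$, $f_j=E_{h_j}$, $d_j=f_{j-1}-f_j$, and
\[
A=\sum_jE_{u_j}\wedge d_j+\sum_jE_{v_j}\wedge(f_0-\one_{G_j})-\sum_{i\le j}(\one_{G_i}-f_i)f_j^T-\xi\one_U\one^T-\sum_jd_jd_j^T ,
\]
where the indices run from $1$ to $k$. The entries of $A$ are at most $4$ in absolute value. Let $X^*=c\sum_jE_{h_j}$, and define $u,a_j,b_j,e_j$ as in Section \ref{sec:lower}. Now all of them are nonnegative. As before $X^*\cdot AX=0$, and
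\begin{equation}\label{eq:Qr}
Q(X):=(X^*-X)\cdot AX=\sum_{i\le j}e_ib_j+\xi u+\sum_j(b_{j-1}-b_j)^2 .
\end{equation}

\begin{lemma}\label{lem:rgap}
If $X\in\XX$ and $X(h_k)\le c/8$, then $\gap_A(X)\ge1/(128r^4)$.
\end{lemma}

\begin{proof}
Suppose not, so that the gap is below $\xi/2$. As in Lemma \ref{lem:gap}, $u<1/2$ and $b_0\ge c/2$. The payoffs of $u_j$ and $v_j$ give $b_{j-1}-b_j\le\frac32\xi=c/(8r)$ and $a_j\ge b_0-\frac32\xi\ge3c/8$. The sequence $b_j$ thus falls from above $c/4$ to at most $c/8$ in steps of at most $c/(8r)$. So at least $r$ of its terms lie in $(c/8,c/4]$. At these indices $e_j\ge c/8$. By \eqref{eq:Qr}, the gap is at least $Q(X)\ge\frac12r^2(c/8)^2=1/(128r^4)$, a contradiction.
\end{proof}

\subsection{Evolutionary dominance survives noise}

The next lemma is a global, quantitative instance of the robustness of regular evolutionarily stable strategies \citep[cf.][]{Sel}.

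\begin{lemma}\label{lem:noise}
If all entries of $Z$ are at most $\zeta=\kappa^2c^2/100$ in absolute value, then $A'=A+Z$ has a GESS supported on $I=\{h_1,\dots,h_k\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:Qr}, $c-b_j=cu+\sum_{i\le j}(b_{i-1}-b_i)\le2\sqrt{kQ(X)}$. Since $\|X-X^*\|_1=2\sum_j\max\{c-b_j,0\}$, it follows that
\[
Q(X)\ge\kappa\|X-X^*\|_1^2 .
\]
Also $(AX^*)_i=0$ for $i\in I$, and $(AX^*)_i\le-\kappa$ for $i\notin I$.

Let $Y$ be a symmetric equilibrium of $A'$, which exists by Proposition \ref{prop:vi}. Then
\[
0\ge(X^*-Y)\cdot A'Y\ge\kappa\|Y-X^*\|_1^2-\zeta\|Y-X^*\|_1 .
\]
So $\|Y-X^*\|_1\le\beta:=\kappa c^2/100$, and $\|A'Y-AX^*\|_\infty\le5\beta$. As $\beta<c$, every strategy in $I$ is used by $Y$ and is a best response to it. For $i\notin I$ we obtain
\[
Y\cdot A'Y-(A'Y)_i\ge-(AX^*)_i-10\beta\ge-\tfrac12(AX^*)_i>0 .
\]
Hence $Y$ is supported on $I$. Let $X\ne Y$ and $D=X-Y$. The last display gives $-D\cdot A'Y\ge-\frac12D\cdot AX^*$.

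If $\|D\|_1\le c/2$, then $X^*+2D\in\XX$, and
\[
(Y-X)\cdot A'X=-D\cdot A'Y-D\cdot A'D\ge\tfrac14Q(X^*+2D)-\zeta\|D\|_1^2\ge(\kappa-\zeta)\|D\|_1^2>0 .
\]
Otherwise $\|X-X^*\|_1\ge c/3$, and $(Y-X)\cdot A'X\ge Q(X)-6\beta\ge\kappa c^2/9-6\beta>0$.
\end{proof}

\subsection{Noise hides the chain}

\begin{proof}[Proof of Theorem \ref{thm:random}]
We first take $n=2kN+k$, which is at most $T^{24}$. Choose all $h_j$ and $u_j$ uniformly and independently. Let $F$ be the $n\times(n+k)$ matrix with columns $E_1,\dots,E_n,\one_{G_1},\dots,\one_{G_k}$. Let $\Gamma$ be an independent $(n+k)\times n$ standard Gaussian matrix. Set $\tau=k^{-9}$, $Z=\tau F\Gamma$, and $C=(A+Z)/5$. With probability $1-o(1)$ all entries of $Z$ are $O(\tau\sqrt{\log k})$, whereas $\zeta=\Theta(k^{-8})$. On that event $C$ is a game with a GESS, by Lemma \ref{lem:noise}.

By linearity, we may assume that the algorithm makes exactly $k-1$ orthonormal queries $q_t$ to $A+Z$, whatever answers it receives. Its $t$-th answer is $Aq_t+\tau Fg_t$, where $g_t=\Gamma q_t$. By rotation invariance, $g_t$ is standard Gaussian given the algorithm's seed, the hidden strategies and the earlier answers.

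Collecting terms by their right factor, write
\[
A=A_1+\sum_j\big(w_jE_{h_j}^T-d_jE_{u_j}^T\big),\qquad
w_j=E_{u_{j+1}}-E_{u_j}+d_j-d_{j+1}-\sum_{i\le j}(\one_{G_i}-f_i).
\]
Here terms with index $k+1$ are omitted, and $A_1$ depends only on $(h_1,u_1)$. Let $A_t$ consist of $A_1$ and the terms with $j<t$. It depends only on the pairs $(h_j,u_j)$ with $j\le t$.

Consider the \emph{ideal} experiment in which the $t$-th answer is $A_tq_t+\tau Fg_t$, with fresh standard Gaussian $g_t$. In it, $q_t$ is independent of the pairs with $j\ge t$, so
\[
\mathbb E\sum_{j\ge t}\big(q_t(h_j)^2+q_t(u_j)^2\big)\le\frac1N .
\]
The output $X$ is independent of $h_k$, so $\Pr[X(h_k)>c/8]\le8/(cN)=o(1)$.

Each $w_j$ and each $d_j$ is the image under $F$ of a vector of squared norm $O(k)$. By the Cauchy--Schwarz inequality, $(A-A_t)q_t=Fz_t$ with $\mathbb E\|z_t\|^2=O(k^2/N)$ in the ideal experiment. Given the past, the ideal and real answers are images, under one affine map, of two standard Gaussian laws whose means differ by $z_t/\tau$. Their relative entropy is thus at most $\|z_t\|^2/(2\tau^2)$. By the chain rule, the relative entropy of the ideal joint law of seed, hidden strategies and answers with respect to the real one is $O(k^3/(\tau^2N))=O(1/k)$.

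By Pinsker's inequality, $X(h_k)\le c/8$ with probability $1-o(1)$ in the real experiment as well. So, by Lemma \ref{lem:rgap}, with probability $1-o(1)$ the matrix $C$ is a game with a GESS supported on $I$ and
\[
\gap_C(X)\ge\frac15\Big(\frac1{128r^4}-2\zeta\Big)\ge\frac{T^{-4/3}}{2000}.
\]
By averaging, for some fixed such $C$ this inequality holds with probability at least $9/10$ over the seed.

For larger $n$, add copies of $v_1$. The GESS does not use $v_1$, so it remains a GESS. Adding up the copies converts an algorithm for the larger game into one for the smaller game, with the same number of queries and the same gap.
\end{proof}

\end{document}
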